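# OPTIMALLY WEIGHTED MONTE CARLO ESTIMATION FOR FINITE REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weights that depend on the observed run can recover much of the efficiency that a Markov chain loses to autocorrelation. We determine how much, for every lazy, irreducible, reversible chain on a finite state space. The benchmark is an independent sample of size $k$, compared under all convex losses that are Lipschitz in total variation. Weights meet this benchmark exactly to the extent that the run can be coupled to visit $k$ independent draws. We find, up to absolute constant factors, the smallest mean waiting time for these visits from the worst starting point. It is the sum of the mixing time, a mean time to reach cells of probability at least $1/(2k)$, and $k$ times a mean time to leave sets of probability at most $1/k$. Higher moments are determined as well. The formula passes from the mixing time at $k=2$ to Kemeny's constant for large $k$. The weights depend on the transition matrix but not on the integrand, and the cost of computing them is not counted.

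*Key words and phrases*: Bayesian computation, effective sample size, hitting time, Markov chain Monte Carlo, soft local time, weighted sample mean.

## 1. Introduction

Let $\pi$ be a posterior distribution on a finite set $\Omega$, such as a space of models or a discretized parameter space. A posterior expectation $\pi(h)=\sum_x h(x)\pi(x)$ is usually estimated from a Markov chain $\theta_0,\theta_1,\ldots$ with stationary distribution $\pi$. Following Trotter and Tukey (1956), one may replace the sample mean by

$$\hat E_w(h)=\sum_{s=0}^n w_s h(\theta_s),\qquad \sum_{s=0}^n w_s=1, \tag{1.1}$$

where the weights may depend on the whole run.

Many such weights have been proposed. Casella and Robert (1996) and Douc and Robert (2011) obtained them by Rao-Blackwellization. Liu and Lee (2017) and Riabiz *et al.* (2022) weighted or selected the draws so as to reduce a kernel discrepancy. Chen and Shao (2002) observed that fixed weights give no asymptotic gain for an AR(1) sample. They therefore let the weight of a draw depend on its cell in a partition of $\Omega$, and derived the best such weights for independent and for dependent samples. Their optimum is tailored to one integrand, and for dependent samples it is expressed through an unevaluated covariance matrix. This leaves a basic question. If one set of weights must serve all integrands, how long must a chain run to be worth $k$ independent draws?

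Two extreme cases are classical. Producing one draw takes a time of the order of the mixing time $t_{\rm mix}$, which is also the order of the time needed to hit large sets (Aldous (1982), Oliveira (2012), Peres and Sousi (2015)). The mean time to reach an independently chosen state is Kemeny's constant (Kemeny and Snell (1960)).

Between these cases, stopping rules that deliver fresh draws one after another cost order $kt_{\rm mix}$ (Lovász and Winkler (1998)). The closest earlier work does better for some chains by using the soft local times of Popov and Teixeira (2015). With this device, Černý and Teixeira (2016) and de Bernardini *et al.* (2018) coupled the states visited by a chain with an independent sample, under sufficient conditions on mixing and on the transition density. To our knowledge, the optimal time has not been characterized for general reversible chains and general $k$.

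We give such a characterization for finite, lazy, irreducible, reversible chains. Let $T_A$ be the hitting time of $A$. For $k\ge2$, the excess risk of the best weights over $k$ independent draws, taken for the worst starting point and the worst convex Lipschitz loss and summed over all run lengths, has the order of

$$t_{\rm mix}+\max_{\substack{A_l\ \text{disjoint}\\ \pi(A_l)\ge 1/(2k)}}\sum_l\pi(A_l)E_\pi T_{A_l}+k\sum_y\pi(y)\max_{\pi(D)\le 1/k}E_yT_{D^c}, \tag{1.2}$$

apart from an additive constant. The second term reflects the familiar difficulty of partition weighting, namely empty cells. The third reflects draws wasted while the chain lingers in a small set. Thus these two obstacles and the mixing time are the only ones. The upper bound applies soft local times on many time scales. The lower bound must allow for weights that look into the future, and uses a time reversal.

Section 2 states the result. Section 3 constructs the weights, and Section 4 shows that no weights do better. Section 5 contains examples, and Section 6 a brief discussion.

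## 2. The optimally weighted estimation

Assume that $2\le|\Omega|<\infty$ and that the transition matrix $P$ is irreducible, reversible with respect to $\pi$, and lazy, that is, $P(x,x)\ge1/2$. Its eigenvalues are $1>\lambda_1\ge\lambda_2\ge\cdots\ge0$. Inner products and norms are taken with respect to $\pi$. Let $T_A=\min\{s\ge0:\theta_s\in A\}$, and let $t_{\rm mix}$ be the first $s$ at which every $P^s(x,\cdot)$ is within $1/4$ of $\pi$ in total variation.

The letters $c$ and $C$ denote positive constants depending at most on an exponent $p\ge1$. The sign $\asymp$ means equality up to such factors.

We use two known facts:

$$P^s(x,y)\ge(1-Ce^{-cs/t_{\rm mix}})\,\pi(y), \tag{2.1}$$

$$t_{\rm mix}\le C\max\{E_xT_A:\ x\in\Omega,\ \pi(A)\ge1/3\}. \tag{2.2}$$

The first is the standard bound on separation distance (Levin and Peres (2017)). The second is due to Oliveira (2012) and Peres and Sousi (2015). By (2.1), there is $t_0\le Ct_{\rm mix}$ with $P^{t_0}(x,\cdot)\ge\pi/2$ for all $x$. Repeated attempts of length $t_0+n$ then give

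$$\max_xE_xT_A\le\frac{2(t_0+n)}{\Pr_\pi(T_A\le n)}. \tag{2.3}$$

Put $Zf=\sum_{s\ge0}(P^sf-\pi(f))$, $e_y=1_{\{y\}}/\pi(y)$ and $z_y=Ze_y$. Then $z_y(x)=z_x(y)$, $\pi(z_y)=0$, and

$$(I-P)z_y=e_y-1,\qquad E_xT_y=z_y(y)-z_y(x),\qquad z_y\ge-Ct_{\rm mix}, \tag{2.4}$$

where the inequality follows from (2.1).

Let $Y_1,\ldots,Y_k$ be i.i.d. from $\pi$, with empirical measure $\hat\pi_k$. Let $\hat\pi_w$ put mass $w_s\ge0$ at $\theta_s$ for $0\le s\le n$, with weights as in (1.1). A *loss* is a convex function $\ell$ of a probability measure that is 1-Lipschitz in total variation. An example is $\ell(\nu)=\sup_h|\nu(h)-\pi(h)|$ over any class of functions with values in $[0,1]$. The excess risk of the best weights is

$$\delta(n,k)=\inf_w\ \max_x\ \sup_\ell\ \{E_x\ell(\hat\pi_w)-E\ell(\hat\pi_k)\}. \tag{2.5}$$

A *coupling at $x$* is any joint distribution of the chain started at $x$ and the i.i.d. sample. The following proposition is in the spirit of Strassen (1965).

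**PROPOSITION 2.1.** *We have*

$$\delta(n,k)=\max_x\ \min_{\text{couplings at }x}\ \frac1k\sum_{i=1}^k\Pr(T_{Y_i}>n). \tag{2.6}$$

PROOF. Given a coupling, replace each $Y_i$ not visited by time $n$ with $\theta_0$, and let $\tilde\pi$ be the resulting empirical measure. Put

$$\hat\pi_w=E(\tilde\pi\mid\theta_0,\ldots,\theta_n). \tag{2.7}$$

This probability measure is supported on the run. Jensen's inequality and the Lipschitz condition give "$\le$" in (2.6).

For the converse, fix $x$, and let $\delta_x$ be the minimum in (2.6). For a possible run $\omega$, let $V_\omega$ be its set of states. Then $1-\delta_x$ is the maximum of $E\hat\pi_k(V_\omega)$ over couplings. By duality for this finite transportation problem, there are numbers $a_\omega$ such that

$$1-\delta_x=E_xa_\omega+E\ell(\hat\pi_k),\qquad\text{where}\quad \ell(\nu)=\max_{\omega'}\{\nu(V_{\omega'})-a_{\omega'}\}.$$

This $\ell$ is a loss, and $\ell(\hat\pi_w)\ge1-a_\omega$ for all weights. Hence the excess risk is at least $\delta_x$. □

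*Remark 2.1.* The loss just constructed is defined on signed measures and works against all weights at once. Our lower bounds therefore remain valid if the weights may be negative, or may be chosen with knowledge of the loss.

By (2.6), $\delta(n,k)$ is nonincreasing in $n$. We measure the accumulated excess risk and the waiting time for the draws by

$$R_{k,p}^p=\sum_{n\ge0}(n+1)^{p-1}\delta(n,k),\qquad W_{k,p}^p=\max_x\ \inf_{\text{couplings at }x}\ \frac1k\sum_{i=1}^kET_{Y_i}^p.$$

These will be compared with three quantities that involve neither weights nor couplings:

$$H_{k,p}^p=\max\sum_l\pi(A_l)(E_\pi T_{A_l})^p,\qquad L_k(y)=\max_{\pi(D)\le1/k}E_yT_{D^c},$$

$$\Phi_k(y)=\max\{Zf(y):\ 0\le f\le k,\ \pi(f)\le1\}.$$

The first maximum is over families of disjoint cells with $\pi(A_l)\ge1/(2k)$. Note that $Zf(y)/n$ is the leading bias of the sample mean of $f$ when the chain starts at $y$.

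**THEOREM 2.1.** *For every finite, lazy, irreducible, reversible chain, every integer $k\ge2$ and every $1\le p<\infty$,*

$$1+R_{k,p}\ \asymp\ 1+W_{k,p}\ \asymp\ t_{\rm mix}+\|\Phi_k\|_p\ \asymp\ t_{\rm mix}+H_{k,p}+k\|L_k\|_p. \tag{2.8}$$

*The constants depend only on $p$.*

PROOF. Define

$$\Psi_k(y)=\min\{\langle\mu,Z\mu\rangle+k\pi(b):\ \mu\ge0,\ b\ge0,\ e_y=\mu+(I-P)b\}. \tag{2.9}$$

The constraint forces $\pi(\mu)=1$. Proposition 2.1 gives $R_{k,p}\le W_{k,p}$. Theorems 3.1 and 4.1 below give

$$W_{k,p}\le C(t_{\rm mix}+\|\Psi_k\|_p),\qquad t_{\rm mix}+H_{k,p}+k\|L_k\|_p\le C(1+R_{k,p}).$$

Since $t_{\rm mix}\ge1$, it remains to prove

$$\Psi_k\le2\Phi_k,\qquad \|\Phi_k\|_p\le2H_{k,p}+k\|L_k\|_p. \tag{2.10}$$

Let $a=a(y)$ be the smallest nonnegative number with $\pi(z_y>a)\le1/k$. If $a>0$, then $\pi(z_y\ge a)>1/k$. Put $D=\{z_y>a\}$ and $b=(z_y-a)_+$. Since $Zf(y)=\langle z_y,f\rangle$, we have

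$$\Phi_k(y)=a+k\pi(b). \tag{2.11}$$

Indeed, the maximum is attained by taking $f=k$ on $D$ and, if $a>0$, placing the remaining mass on $\{z_y=a\}$.

Let $v=\min(z_y,a)$ and $\mu=e_y-(I-P)b=1+(I-P)v$. On $D$ we have $(I-P)v\ge0$, and off $D$ we have $(I-P)v\ge(I-P)z_y\ge-1$. Thus $\mu\ge0$. Also $Z\mu=v-\pi(v)\le a+\pi(b)$. Hence $\Psi_k(y)\le a+(k+1)\pi(b)\le2\Phi_k(y)$.

The function $u(x)=E_xT_{D^c}$ satisfies $(I-P)u=1$ on $D$, and $b$ vanishes off $D$. Therefore

$$\pi(b)=\langle b,(I-P)u\rangle=\langle e_y-\mu,u\rangle\le u(y)\le L_k(y). \tag{2.12}$$

To bound $a(\cdot)$, we construct disjoint cells. Go through its positive values $\alpha$ in decreasing order, with $U$ denoting the union of the cells chosen so far. As long as some set $\{z_x\ge\alpha\}\setminus U$ has probability at least $1/(2k)$, make it a new cell. Such a cell $A$ has $E_\pi T_A\ge\alpha$, by optional stopping of the supermartingale $z_x(\theta_s)-s$.

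When level $\alpha$ is finished, $\pi(\{z_x\ge\alpha\}\setminus U)<1/(2k)$ for every $x$. If $a(y)\ge\alpha$, it follows that $\pi(\{z_y\ge\alpha\}\cap U)>1/(2k)$. The symmetry of $z$ now gives

$$\frac{\pi(\{a\ge\alpha\}\setminus U)}{2k}\le\sum_{y\notin U,\ x\in U}\pi(y)\pi(x)1\{z_y(x)\ge\alpha\}\le\frac{\pi(U)}{2k}.$$

Thus $\pi(a\ge\alpha)\le2\pi(U)$, and every cell in $U$ has mean hitting time at least $\alpha$. Integrating this tail bound gives $\|a\|_p^p\le2H_{k,p}^p$. Together with (2.11) and (2.12), this proves (2.10). □

*Remark 2.2.* By (2.3) with $n=0$, the last expression in (2.8) lies between $t_{\rm mix}$ and $Ckt_{\rm mix}$. For $k\ge1/\min_y\pi(y)$, we have $\Phi_k(y)=z_y(y)$, so that $\|\Phi_k\|_1$ is Kemeny's constant $\sum_i(1-\lambda_i)^{-1}$.

*Remark 2.3.* The choice $\mu=P^te_y$ and $b=\sum_{s<t}P^se_y$ in (2.9) yields

$$\|\Psi_k\|_1\le kt+\sum_{i\ge1}\frac{\lambda_i^{2t}}{1-\lambda_i}. \tag{2.13}$$

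Taking $t=\lceil(1-\lambda_j)^{-1}\log|\Omega|\rceil$, we obtain for every $1\le j<|\Omega|$

$$W_{k,1}\le C\Big(t_{\rm mix}+\sum_{i<j}\frac1{1-\lambda_i}+\frac{k\log|\Omega|}{1-\lambda_j}\Big).$$

A few slow modes are therefore paid for once, and not once per draw. In contrast, the eigenfunction of $\lambda_1$ has AR(1) covariances. By Remark 2.2 of Chen and Shao (2002), fixed weights need at least order $k/(1-\lambda_1)$ stationary draws to estimate its mean as accurately as $k$ independent ones.

## 3. Constructing the weights

By (2.7), it is enough to construct a coupling. Take a Poisson process on $\Omega\times(0,\infty)$ whose intensity is the product of $\pi$ and Lebesgue measure. Let $Y_1,\ldots,Y_k$ be the locations of its $k$ lowest points, and let $\Gamma_k$ be the height of the $k$-th. The $Y_i$ are i.i.d. from $\pi$ and independent of $\Gamma_k$, and

$$\Pr(\Gamma_k>u)\le2^ke^{-u/2}. \tag{3.1}$$

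A *leap of range $t$* consists of a number of steps of the chain that is uniform on $\{1,\ldots,t\}$. Its endpoint has transition matrix $Q=t^{-1}\sum_{s=1}^tP^s$.

We generate leaps by the method of Popov and Teixeira (2015). Start with the function $G=0$ on $\Omega$. To leap from $x$, replace $G$ by $G+\xi Q(x,\cdot)/\pi(\cdot)$, where $\xi$ is the smallest number for which the graph meets a new Poisson point. The location of that point is the endpoint of the leap. The length and the intermediate states are then drawn from their conditional distribution, using independent randomness.

The memoryless property of the exponential distribution gives two facts. Conditionally on the past, $\xi$ is standard exponential and independent of the endpoint, which has distribution $Q(x,\cdot)$. Also, the points above the graph of $G$ still form a Poisson process with the original intensity.

Concatenating leaps and ordinary steps thus produces a chain with transition matrix $P$. The location of every point on or below the graph has been visited. Hence, after any fixed number of leaps,

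$$E\#\{i\le k:\ Y_i=y,\ y\text{ not yet visited},\ \Gamma_k\le u\}\le\pi(y)\,u\Pr(G(y)<u). \tag{3.2}$$

Fix $0<\epsilon\le1/16$ and put $K=\lceil232/\epsilon\rceil$. By (2.1), there is $t_1\le C_\epsilon t_{\rm mix}$ with $P^{t_1}(x,\cdot)\ge(1-\epsilon/2)\pi$ for all $x$. A *$(k,t)$-round* consists of $t_1$ ordinary steps followed by $Kk$ leaps of range $t$.

**LEMMA 3.1.** *Consider $2m$ consecutive rounds with the same $k$, whose ranges all satisfy $kt\ge K\Psi_k(y)$. At their end,*

$$\Pr(G(y)<mKk/2)\le(4\epsilon)^m.$$

PROOF. Put $N=Kk$. We show that, whatever the past, a round raises $G(y)$ by less than $N/2$ with probability at most $\epsilon$. The lemma then follows by a union bound over the choices of $m$ failing rounds.

Suppose first that the leaps start from $\pi$, and let $V_0,\ldots,V_{N-1}$ be their starting points. The increase of $G(y)$ is $\sum_l\xi_lQe_y(V_l)$, where the $\xi_l$ are i.i.d. exponential and independent of the $V_l$. With $\mu$ and $b$ optimal in (2.9),

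$$Qe_y=Q\mu+t^{-1}(P-P^{t+1})b\ \ge\ Q\mu-t^{-1}P^{t+1}b.$$

The subtracted term contributes a nonnegative sum with mean $N\pi(b)/t\le N/K$. This sum exceeds $N/4$ with probability at most $4/K$.

The term $Q\mu$ contributes a sum with mean $N$. An eigenvalue $\lambda\in[0,1)$ of $P$ corresponds to the eigenvalue $\rho=\lambda(1-\lambda^t)/\{t(1-\lambda)\}$ of $Q$. By concavity, $1-\lambda^s\ge(s/t)(1-\lambda^t)$ for $s\le t$. Hence $1-\rho\ge(1-\lambda^t)/2$, and so

$$\frac{\rho}{1-\rho}\le\frac2{t(1-\lambda)}.$$

Writing $f=\mu-1$, we get

$$\mathrm{Var}\Big(\sum_l\xi_lQ\mu(V_l)\Big)\le N(1+\|Qf\|_2^2)+2N\langle Qf,(I-Q)^{-1}Qf\rangle\le N+\frac{6N\langle\mu,Z\mu\rangle}{t}\le\frac{7N^2}K.$$

By Chebyshev's inequality, this sum is below $3N/4$ with probability at most $112/K$. The total failure probability is at most $116/K\le\epsilon/2$. For an arbitrary past, the choice of $t_1$ adds at most $\epsilon/2$. □

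**THEOREM 3.1.** *Under the assumptions of Theorem 2.1, $W_{k,p}\le C(t_{\rm mix}+\|\Psi_k\|_p)$.*

PROOF. Take $\epsilon=4^{-p-2}$ and $t_*=\lceil t_{\rm mix}/k\rceil$. From any starting point, perform $(k,2^jt_*)$-rounds for $j=0,1,2,\ldots$. Round $j$ ends by time $C2^jkt_*$. Let $N_y=\#\{i\le k:Y_i=y\}$. It suffices to prove

$$E(N_yT_y^p)\le Ck\pi(y)\{t_{\rm mix}+\Psi_k(y)\}^p \tag{3.3}$$

and to sum over $y$. Let $\mu$ and $b$ be optimal in (2.9).

Suppose first that $\pi(y)<1/k$. The constraint in (2.9) gives $1\le\pi(y)\mu(y)+\pi(y)b(y)$. Hence either $\pi(b)\ge1/4$ or $\|\mu\|_2^2\ge9k/16$. Since $\langle\mu,Z\mu\rangle\ge\|\mu\|_2^2-1$, both cases give $k\le4\{\Psi_k(y)+1\}$.

Let $B$ be the smallest of the numbers $2^jkt_*$ that is at least $K\Psi_k(y)$. Then $B\le C\{t_{\rm mix}+\Psi_k(y)\}$. The $2m$ rounds beginning with this $j$ end by time $C4^mB$. Applying (3.1), (3.2) and Lemma 3.1 with $u=mKk/2$, we obtain for $m\ge1$

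$$E(N_y1\{T_y>C4^mB\})\le k\pi(y)\Big\{2e^{-mK/4}+\frac{mK}2(4\epsilon)^m\Big\}\le Ck\pi(y)\,m4^{-(p+1)m}.$$

This tail bound implies (3.3).

Suppose next that $\pi(y)\ge1/k$. Then $\langle b,(I-P)b\rangle=\langle b,e_y-\mu\rangle\le b(y)\le k\pi(b)$, so that

$$z_y(y)=\langle e_y,Ze_y\rangle\le2\langle\mu,Z\mu\rangle+2\langle b,(I-P)b\rangle\le2\Psi_k(y).$$

By (2.4), $\max_xE_xT_y\le C\{t_{\rm mix}+\Psi_k(y)\}$. The Markov property gives $ET_y^{2p}\le C(\max_xE_xT_y)^{2p}$. Moreover $EN_y^2\le2\{k\pi(y)\}^2$. Now (3.3) follows from the Cauchy-Schwarz inequality. □

The same construction gives a bound on mean squared error.

**THEOREM 3.2.** *For a chain as in Theorem 2.1 and integers $j\ge2$ and $m\ge1$, put $B_j=t_{\rm mix}+j+\max_y\Phi_j(y)$. If $n\ge CmB_j$, then from any starting point the run can be coupled to visit all of $k=mj$ independent draws, except with probability $Cj2^{-m}$. The weights* (2.7) *satisfy, simultaneously for all $h$,*

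$$E\{\hat E_w(h)-\pi(h)\}^2\le\frac{\mathrm{Var}_\pi(h)}k+Cj2^{-m}(\max h-\min h)^2. \tag{3.4}$$

PROOF. Take $\epsilon=1/16$ and perform $2m$ rounds of type $(j,\lceil2KB_j/j\rceil)$. They last at most $CmB_j$ steps. Put $u=mKj/2$. By (3.1), (3.2) and Lemma 3.1, some $Y_i$ remains unvisited with probability at most

$$(2e^{-K/4})^k+u4^{-m}\le Cj2^{-m}.$$

Otherwise $\tilde\pi=\hat\pi_k$. Jensen's inequality applied to (2.7) gives (3.4). □

*Remark 3.1.* If $\pi\propto q_2$ and $h=q_1/q_2$, then $\pi(h)$ is the ratio of the normalizing constants of $q_1$ and $q_2$. The first term in (3.4) is the variance of importance sampling with $k$ independent draws. One set of weights serves every alternative $q_1$.

## 4. Lower bounds for all weights

Mixing the optimal couplings in (2.6) over $x\sim\pi$ gives a coupling of the *stationary* chain with an i.i.d. sample. For every $S\subset\Omega$, it satisfies

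$$k\,\delta(n,k)\ge k\pi(S)-E\#\{i:\ Y_i\in S,\ T_{Y_i}\le n\}. \tag{4.1}$$

The main difficulty is to show that lingering wastes draws. The times $T_{Y_i}$ need not be stopping times of the chain, so its behavior near them may be atypical. Also, a small set chosen after seeing the run may contain many of the $Y_i$. We therefore construct a fixed relation that holds between pairs of states in a slow stretch, but rarely holds between independent draws.

Call $D$ *small* if $\pi(D)\le1/k$. For an integer $t\ge1$, let

$$S_t=\{y:\ \Pr_y(T_{D^c}\ge t)\ge1/2\text{ for some small }D\}.$$

**LEMMA 4.1.** *There is an absolute constant $C_0$ such that, for all $n\ge0$ and $t\ge1$, with $t'=\lceil t/512\rceil$,*

$$\delta(n,k)\ge\frac{\pi(S_t)}{128}-C_0\,\frac{n+t}{kt}\,\pi(S_{t'}). \tag{4.2}$$

PROOF. We may assume that $S_t$ is nonempty. For each $u\in S_t$, fix a small set $D_u$ as in the definition of $S_t$.

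*Step 1: the relation.* Start an auxiliary chain at $U\sim\pi(\cdot\mid S_t)$. Let $\zeta$ be independent of it, with $\Pr(\zeta\ge s)=\rho^s$ and $\rho=1-1/t$. Define

$$\mathcal A=\{\theta_0,\ldots,\theta_\zeta\in D_U,\quad t/2\le\zeta+1\le t\}.$$

The condition on $\zeta$ has probability $\rho^{\lceil t/2\rceil-1}-\rho^t\ge1/2-1/e>1/8$. Hence $\Pr(\mathcal A)\ge1/16$.

Read the path backward from time $\zeta$. Let $\mathcal G_j$ be generated by $\theta_\zeta,\ldots,\theta_{\zeta-j}$, with a dummy symbol at negative indices. Summing over the value of $\zeta-j$ shows that, on $\{\zeta\ge j\}$, the conditional distribution of $U$ given $\mathcal G_j$ is $\kappa(\cdot\mid\theta_{\zeta-j})$, where

$$\kappa(u\mid y)\ \propto\ \pi(u)1\{u\in S_t\}\sum_{s\ge0}\rho^sP^s(u,y).$$

If the right side vanishes for all $u$, let $\kappa(\cdot\mid y)$ be any distribution on $S_t$. Define

$$B(y)=\Big\{y':\ \sum_u\kappa(u\mid y)1\{y'\in D_u\}\ge\frac1{64}\Big\}.$$

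By Markov's inequality,

$$\pi(B(y))\le64/k. \tag{4.3}$$

Call a finite path $(y_s)$ *linked* if $y_{s'}\in B(y_s)$ whenever $s\le s'$.

Let $M_j=\Pr(\mathcal A\mid\mathcal G_j)$. Stopping at the first $j$ with $M_j<1/64$ shows that

$$\Pr(\mathcal A\text{ occurs and some }M_j<1/64)\le1/64.$$

For $i\le j\le\zeta$, the event $\mathcal A$ requires $\theta_{\zeta-i}\in D_U$, so that

$$M_j\le\sum_u\kappa(u\mid\theta_{\zeta-j})1\{\theta_{\zeta-i}\in D_u\}.$$

Thus $(\theta_0,\ldots,\theta_\zeta)$ is linked if all $M_j\ge1/64$. With probability at least $3/64$, therefore, $\mathcal A$ occurs and this path is linked.

*Step 2: time spent in $S_{t'}$.* Fix a small set $D$. Let $F$ be the maximum, over starting points, of the expected number of times $s<T_{D^c}$ with $\theta_s\notin S_{t'}$. From a point outside $S_{t'}$, the chain leaves $D$ within $t'-1$ steps with probability more than $1/2$. The strong Markov property gives $F\le t'-1+F/2$, whence $F\le t/256$.

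The number of such times for $D_U$ is therefore at least $t/4$ with probability at most $1/64$. Combining this with Step 1, the auxiliary chain has the following property with probability at least $1/32$:

$$\text{some linked initial segment has at most }t\text{ terms, of which at least }t/4\text{ lie in }S_{t'}. \tag{4.4}$$

Let $S$ be the set of $u\in S_t$ from which (4.4) has probability at least $1/64$. Then $\pi(S)\ge\pi(S_t)/64$, and $u\in B(u)$ for all $u\in S$.

*Step 3: covering the run.* Return to the stationary coupling. At the first visit to $S$, begin a block consisting of the longest linked segment with at most $t$ terms. Begin the next block at the first visit to $S$ after this block, and continue in this way. The blocks are disjoint, begin at stopping times of the chain, and contain all visits to $S$.

Let $J$ be the number of blocks that begin by time $n$. Given the chain up to its beginning, each block has on average at least $t/256$ terms in $S_{t'}$. These $J$ blocks end before time $n+t$. Stationarity gives

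$$EJ\le256\,\pi(S_{t'})\,(n+t)/t. \tag{4.5}$$

Let $N_l$ count the indices $i$ for which $Y_i\in S$, $T_{Y_i}\le n$, and $T_{Y_i}$ falls in block $l$. If $i$ and $j$ are counted in the same block, then $Y_j\in B(Y_i)$ or $Y_i\in B(Y_j)$. Hence

$$\sum_lN_l^2\le\#\{i:Y_i\in S\}+2\#\{(i,j):\ i\ne j,\ Y_i\in S,\ Y_j\in B(Y_i)\}.$$

The right side involves the independent sample alone. By (4.3), its mean is at most $129k\pi(S)$. Since $N_l\le N_l^2/258+129/2$,

$$E\sum_lN_l\le\frac{k\pi(S)}2+\frac{129}2EJ.$$

Substituting this and (4.5) in (4.1) proves (4.2). □

**THEOREM 4.1.** *Under the assumptions of Theorem 2.1,*

$$t_{\rm mix}+H_{k,p}+k\|L_k\|_p\le C(1+R_{k,p}).$$

PROOF. Write $R=R_{k,p}$ and $\delta(n)=\delta(n,k)$. We treat the three terms in turn.

*The mixing time.* By monotonicity, $R^p\ge(n+1)^p\delta(n)/p$. Thus $\delta(n)\le1/6$ for some $1\le n\le C(1+R)$. If $\pi(A)\ge1/3$, then (2.6) gives $\Pr_x(T_A\le n)\ge\pi(A)-\delta(n)\ge1/6$ for every $x$. Hence $E_xT_A\le6n$, and (2.2) gives $t_{\rm mix}\le C(1+R)$.

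*The cells.* Let $\pi(A)\ge1/(2k)$ and $E_\pi T_A\ge24(t_0+n)$. By (2.3), $\Pr_\pi(T_A\le n)\le1/12$. The number $N_A$ of $Y_i$ in $A$ satisfies $EN_A^2\le3\{k\pi(A)\}^2$. The Cauchy-Schwarz inequality then gives $E(N_A1\{T_A\le n\})\le k\pi(A)/2$.

For a family attaining $H_{k,p}$, it follows from (4.1) that

$$\delta(n)\ge\frac12\sum_l\pi(A_l)1\{E_\pi T_{A_l}\ge24(t_0+n)\}.$$

A cell with $E_\pi T_{A_l}\ge48t_0$ is counted for every $n\le E_\pi T_{A_l}/48$. Multiplying by $(n+1)^{p-1}$ and summing, we obtain

$$H_{k,p}^p\le48^p(t_0^p+2pR^p).$$

*The exit times.* Put $\Sigma=\sum_{t\ge1}t^{p-1}\pi(S_t)$, which is finite by irreducibility. We first show that

$$\|L_k\|_p^p\le C\Sigma. \tag{4.6}$$

Let $D_y$ attain $L_k(y)$, and let $\tau$ be the exit time of the stationary chain from $D_{\theta_0}$. Put $u(t)=\Pr(\tau\ge t)$ and $\Sigma'=\sum_{t\ge1}t^{p-1}u(t)<\infty$. Jensen's inequality gives $\|L_k\|_p^p\le E\tau^p\le p\Sigma'$.

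By the Markov property at time $jt$,

$$u((j+1)t)\le\pi(S_t)+u(jt)/2.$$

Hence $u(mt)\le2\pi(S_t)+2^{1-m}u(t)$ for every $m\ge1$. Also $u(1)\le\pi(S_1)$. Grouping the terms of $\Sigma'$ into stretches of length $m$ gives

$$\Sigma'\le m^p\pi(S_1)+\sum_{t\ge1}m(2mt)^{p-1}u(mt)\le2(2m)^p\Sigma+(2m)^p2^{-m}\Sigma'.$$

Choosing $m$ so that $(2m)^p2^{-m}\le1/2$ proves (4.6).

Now define $\eta$ by $2\eta C_0512^p=1/256$. If $k<1/\eta$, then (2.3) gives $kL_k\le4t_0/\eta$, and we are done. Otherwise put $g=\lfloor\eta k\rfloor$, so that $\eta k/2\le g$ and $g+1\le2\eta k$. Apply (4.2) with $n=gt$, multiply by $t^{p-1}$, and sum over $t$. Since $\sum_tt^{p-1}\pi(S_{\lceil t/512\rceil})\le512^p\Sigma$, we get

$$\frac\Sigma{256}\le\sum_{t\ge1}t^{p-1}\delta(gt)\le p\,g^{-p}R^p,$$

where the last step uses the monotonicity of $\delta$. By (4.6), $k\|L_k\|_p\le CR$. □

## 5. Examples

*Example 1: Random walk Metropolis on a fine grid*

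Let $\Omega=(\mathbb Z/M\mathbb Z)^d$ with $M\ge3$, and suppose that $\max\pi/\min\pi\le\beta$. Consider the lazy Metropolis chain with uniform nearest-neighbor proposals. In this example constants may depend on $d$ and $\beta$.

The periodic extension of the chain to $\mathbb Z^d$ has uniformly elliptic conductances. By Delmotte (1999), its transition probabilities have upper and lower bounds of the form $cs^{-d/2}\exp(-C|x-y|^2/s)$, with different constants, whenever $s\ge1$ is at least the graph distance $|x-y|$. Summing over periods and over $s$ gives the standard estimates $t_{\rm mix}\asymp M^2$ and, for a large enough $C$,

$$z_y(x)+CM^2\asymp M^2g_d\Big(\frac{1+|x-y|}M\Big).$$

Here $g_1=1$, $g_2(u)=1+\log_+(1/u)$, and $g_d(u)=1+u^{2-d}$ for $d\ge3$. Averaging over a ball of probability about $1/k$ evaluates $M^2+\Phi_k$. For $2\le k\le M^d$, Theorem 2.1 gives the first three rows of Table 1.

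For $d=1$, we may take $j=M^2$ in Theorem 3.2. Once $n$ is a large multiple of $M^2\log M$, the weighted mean has mean squared error $O(1/n)$ for every $h$ with $|h|\le1$. The sample mean has worst-case error of order $M^2/n$.

*Example 2: Gibbs sampling over models*

Let $\pi$ be uniform on $\{0,1\}^d$, and update one randomly chosen inclusion indicator at each step. Here $t_{\rm mix}\asymp d\log d$. Assume that $8\le k\le e^{d/100}$.

The eigenvalues are $1-i/d$, with multiplicities $\binom di$. For $t=\lceil(d/2)\log(d/\log k)\rceil$, the sum in (2.13) is at most $d\exp(de^{-2t/d})\le dk$. This gives the upper bound in the last row of Table 1.

For the lower bound, let $D$ be the Hamming ball about $y$ of radius $d/2-\sqrt{(d\log k)/2}$. Hoeffding's inequality gives $\pi(D)\le1/k$. Every term $P^s(y,D)-\pi(D)$ is nonnegative, because coordinates not yet updated agree with $y$.

The distance from $y$ at time $s$ has mean $(d/2)\{1-(1-1/d)^s\}$ and variance at most $d/4$ (Levin and Peres (2017)). By Chebyshev's inequality, $P^s(y,D)\ge3/4$ as long as $(1-1/d)^s\ge\sqrt{(8\log k)/d}$. Taking $f=k1_D$, we find $\Phi_k(y)\ge ckd\log(d/\log k)$.

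Table 1. Order of the time needed for $k$ independent draws.

| Chain | Optimal, $W_{k,1}$ | One draw at a time, $kt_{\rm mix}$ |
|---|---|---|
| Grid, $d=1$ | $M^2$ | $M^2k$ |
| Grid, $d=2$ | $M^2\log k$ | $M^2k$ |
| Grid, $d\ge3$ | $M^2k^{1-2/d}$ | $M^2k$ |
| Gibbs on $\{0,1\}^d$ | $kd\log(d/\log k)$ | $kd\log d$ |

The saving is a factor $k$ in one dimension, and it declines as the dimension grows. In the last row it is at most logarithmic, whatever weights are used.

## 6. Discussion

We have determined, up to constant factors, the time at which the weighted output of a finite lazy reversible chain matches $k$ independent draws. In the first moment the answer is (1.2), and the constants do not depend on the chain, on $k$, or on the size of the state space.

Two limitations should be kept in mind. First, like the optimal weights of Chen and Shao (2002), ours are a theoretical benchmark. They use multistep transition probabilities, and we give no efficient way to compute them. Second, the lower bound concerns the least favorable convex loss. A single integrand or a particular loss may be handled with a shorter run.

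It would be useful to extend Theorem 2.1 to general state spaces and to nonreversible chains. Another open problem is the exact order of the expected time to visit all $k$ draws. That quantity joins the mixing time to the cover time, and Theorem 3.2 addresses it only from above.
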